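\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,enumerate}

\theoremstyle{remark}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\acc}{acc}

\title{A Free Lunch with Two Coins (But Not with Three)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Podnieks showed that one machine can predict every computable binary sequence, provided that it may hang finitely often and may err at a set of times of density zero. We ask whether this free lunch survives noise. Suppose that each symbol is produced by rolling a die, chosen from a known closed set by an unknown program that sees the past. We show that one machine can learn the chances for all such programs if and only if no die in the set is a mixture of the others. So for binary data, two coins can be handled and three cannot. When the condition fails, no machine can guarantee even a fixed positive fraction of accurate forecasts. For finite sets of dice, the optimal number of mistakes in $n$ steps grows arbitrarily slowly, or has order $\sqrt{n\log\log n}$, or is nearly $n$, and we determine which case obtains. We also show, contrary to an expectation of Belot, that the computable measures learned by a partial forecasting machine always form an effectively meagre set.
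\end{abstract}

\keywords{Induction, Forecasting, Calibration, Partial Learners, No-Free-Lunch Theorems}

\maketitle

\section{Introduction}

A no-free-lunch theorem says that every method of learning fails somewhere. Belot \cite{belot} shows that for learners who predict binary data streams much more is true. Under each of five criteria of success, a computable learner fails on all but an effectively meagre set of computable sequences or computable measures. Yet in a remark he records a striking exception, due to Podnieks. Let the learner be a \emph{partial} computable function from data sets to predictions, and count it as successful if it is undefined on only finitely many initial segments of the data stream and its wrong predictions have asymptotic density zero. Then a single learner succeeds on every computable sequence.\footnote{This is the statement $\mathfrak{C}\in\mathcal{NV}''(1)$ of \cite[\S3.3]{belot}, where it is credited to \cite{podnieks}. The learner is run anew on each data set, so hanging at one time does not silence it later.}

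Does this exception depend on the data being deterministic? Belot pictures a stochastic source as a collection of biased coins, together with instructions for choosing the next coin in light of the bits seen so far. In those terms, Podnieks's theorem concerns computable instructions for using two very special coins, one that always gives 0 and one that always gives 1. So we can ask: \emph{for which collections of coins is there a free lunch?} We allow any finite alphabet, so that coins become dice, and we call the collection of available dice a \emph{menu}. The learner knows the menu but not the instructions, sees the outcomes but not the dice, and must forecast the chances for the next outcome.

A learner that always halts is helpless as soon as the menu contains two dice, since Nature can compute each forecast and then roll a die that is far from it.\footnote{This is Putnam's diagonal argument \cite{putnam}. For calibration, see \cite{oakes}.} For partial learners, the known negative results concern the class of all computable measures and require the forecasts to converge without exceptions.\footnote{See Leike and Hutter \cite{leike}, Sterkenburg \cite{sterkenburg19}, and the recent survey \cite{sterkenburg26}. For the different task of naming a program for the source, Bienvenu, Figueira, Monin, and Shen \cite{bfms} prove a very general impossibility theorem.} The question above does not seem to have been raised. Its answer turns out to be geometric.

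Section \ref{secPrelim} fixes terminology. In Section \ref{secSuccess} we show that one partial learner succeeds on all computable sources for a menu if the menu is in \emph{convex position}, meaning that none of its dice is a mixture of the others. In Section \ref{secFailure} we prove a strong converse. For any other menu, any learner, and any $r>0$, there is a computable source on which the learner cannot be counted on to be accurate a fraction $r$ of the time. For menus in which the dice of full support are dense, the sources on which it can be counted on form an effectively meagre set. In particular, every set in Belot's classes $\mathcal{NC}'$ and $\mathcal{NC}''$ is effectively meagre, although the deterministic case had led him to expect otherwise \cite[\S4.3]{belot}. In Section \ref{secMisses} we find the optimal order of growth of the number of mistakes for every finite menu. For binary data the outcome is this:
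\begin{center}
\begin{tabular}{ll}
\emph{Menu} & \emph{Mistakes in $n$ steps}\\
the two deterministic coins & unbounded, but growing as slowly as we like\\
any other two coins & of order $\sqrt{n\log\log n}$\\
three or more coins & more than any fixed fraction $\gamma<1$ of $n$.
\end{tabular}
\end{center}
Section \ref{secDiscuss} takes stock.

\section{Preliminaries}\label{secPrelim}

\subsection{Dice, Menus, \& Sources}

Fix a finite alphabet $\Sigma$. We write $|w|$ for the length of a string $w\in\Sigma^*$ and $\sigma[n]$ for the first $n$ letters of a sequence $\sigma$. A \emph{die} is a probability distribution on $\Sigma$. Dice form a simplex $\Delta$, on which we use the $\ell^1$ norm. If $\Sigma=\{0,1\}$ we speak of \emph{coins}, and name a coin by its chance of giving 1.

A \emph{source} is a Borel probability measure $\lambda$ on the space of infinite sequences. We write $\lambda(w)$ for the probability that the data stream begins with $w$ and, when this is positive, $\lambda_w\in\Delta$ for the conditional distribution of the next letter. A source is \emph{computable} if $\lambda(w)$ is a computable real, uniformly in $w$.

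\begin{definition}[Menus]
A \emph{menu} is the closure $Q\subseteq\Delta$ of a uniformly computable sequence of dice $q_0,q_1,\ldots$, which we call the \emph{listed} dice. A \emph{$Q$-source} is a source with $\lambda_w\in Q$ whenever $\lambda(w)>0$. We write $\mathcal{P}_Q$ for the set of $Q$-sources and $\mathfrak{P}_Q$ for the set of computable ones.
\end{definition}

Any non-empty finite set of computable dice is a menu. So is $[0,1]$, and $\mathfrak{P}_{[0,1]}$ is the set $\mathfrak{P}$ of all computable measures on Cantor space. We assume, deleting letters if need be, that each letter has positive chance under some die in $Q$. Labelling each string with a die determines a source, and a computable labelling by listed dice determines a member of $\mathfrak{P}_Q$.

\begin{definition}[Convex Position]
A menu is in \emph{convex position} if none of its members is a convex combination of other members.
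\end{definition}

In that case each $q\in Q$ is an extreme point of the convex hull of $Q$, so the only probability measure on $Q$ with barycentre $q$ is the point mass at $q$ \cite[Proposition 1.4]{phelps}. A menu of coins is in convex position just in case it has at most two members.

\subsection{Partial Forecasters}

\begin{definition}[Partial Forecasters]
A \emph{partial forecaster} is a partial computable function $M$ from strings to rational dice.
\end{definition}

Given $M$, a source $\lambda$, and a data stream $\sigma$, we write $p_t=M(\sigma[t])$ for the forecast at time $t$, $\lambda_t=\lambda_{\sigma[t]}$ for the true die, and $x_t$ for the letter that follows $\sigma[t]$. Probabilities are taken with respect to $\lambda$.

\begin{definition}[Weak Learning]
For $0<r\le1$, we say that $M$ \emph{$r$-learns} $\lambda$ if, almost surely, there is a set of times of lower density at least $r$ along which $p_t$ is defined and $\|p_t-\lambda_t\|\to0$. If $r=1$ we say that $M$ \emph{weakly learns} $\lambda$.\footnote{For total forecasters, this criterion is due to Lehrer and Smorodinsky \cite{lehrer}. Belot calls it weak NC-learning, and calls the version for general $r$ NC($r$)-learning.}
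\end{definition}

This definition tolerates infinitely many undefined forecasts, which strengthens our negative results. The forecasters that we construct will almost surely be undefined only finitely often.

\begin{remark}\label{remBelot}
Belot's \emph{partial forecasting machines} are given by lower semi-computable positive numbers $\mu(0\,|\,w)$ and $\mu(1\,|\,w)$ with sum at most one. Such a machine \emph{NC$''$-learns} $\lambda$ if, almost surely, the sum equals one at all late times and the forecasts converge to the true chances. It \emph{NC$'$-learns} $\lambda$ if in addition the sum almost surely equals one at all times. The classes $\mathcal{NC}''$ and $\mathcal{NC}'$ consist of the subsets of $\mathfrak{P}$ learned in these senses by a single machine. Given $\mu$, let $M(w)$ run the approximations until their sum exceeds $1-2^{-|w|-1}$ and then normalize them. Then $M$ weakly learns everything that $\mu$ NC$''$-learns. Conversely, given $M$, let the approximation to $\mu(s\,|\,w)$ be $2^{-|w|-2}$ until $M(w)$ halts, and then add $(1-2^{-|w|-1})M(w)(s)$. So our positive results for coins also hold for machines of Belot's kind.
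\end{remark}

\subsection{Tools}

Put $\Lambda(n)=\sqrt{n\log\log n}$ for $n\geq3$ (logarithms are natural). We use three standard facts; see, e.g., \cite{williams}.
\begin{enumerate}[(i)]
\item A non-negative supermartingale that starts at 1 ever exceeds $y$ with probability at most $1/y$ (Ville's inequality).
\item If $S_n$ is a martingale with increments bounded by 2, then almost surely $\limsup|S_n|/\Lambda(n)$ is at most an absolute constant (a consequence of the maximal form of Azuma's inequality). In particular $S_n=o(n)$.
\item For an adapted sequence of events, almost surely the number that have occurred and the sum of their conditional probabilities either both stay bounded or are asymptotic to each other (L\'evy's form of the Borel--Cantelli lemmas).
\end{enumerate}

We will also use the following construction, which we call \emph{chaining}. A \emph{stage} at $w$ consists of a number $n>|w|$, a labelling by listed dice of the extensions of $w$ of length less than $n$, and a set of \emph{winning} strings of length $n$ that is reached from $w$ with probability greater than $1/2$. Suppose that the labelling of such a stage can be found effectively from $w$. Begin with the stage at the empty string and, wherever a stage ends, attach the stage for the string reached. The result is a computable $Q$-source under which, by (iii), infinitely many stages are almost surely won.

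\section{Success}\label{secSuccess}

In the deterministic case one can race a slowly growing list of programs against each other, and follow the first to answer among those that fit the data so far. Each false program then causes at most one mistake. With noise, a false program may never be contradicted outright, and we cannot compare it with the true program, which may be much slower. Instead we let a bettor wager against our forecasts and charge the bettor's gains to the programs responsible.

\subsection{Passing Tests}

A \emph{test} is a computable function $\phi$ that assigns to each rational die $p$ and letter $x$ a rational number in $[-1,1]$, in such a way that $\sum_xp(x)\phi(p,x)=0$. The next result says that a partial forecaster can pass any effective list of tests while staying on the menu.\footnote{Choosing forecasts so as to frustrate a given bettor is the \emph{defensive forecasting} of Vovk, Takemura, and Shafer \cite{vts}. They need a continuous bettor and a full interval of permitted forecasts, and obtain a guarantee for every data stream. Here the menu is arbitrary and the guarantee is for computable sources. The mixture over stakes in the proof goes back to Robbins \cite{robbins}.}

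\begin{proposition}\label{propTests}
Let $Q$ be a menu, let $\phi_1,\phi_2,\ldots$ be uniformly computable tests, and let $1\le n_1<n_2<\cdots$ be computable. There is a partial forecaster $M$ such that $M(w)$ is within $2^{-|w|}$ of $Q$ whenever it is defined, and such that for each $\lambda\in\mathfrak{P}_Q$ the following holds almost surely for all large $k$. The forecast $p_t$ is defined for $n_k\le t<n_{k+1}$, and
\begin{equation}\label{eqTest}
\sum_{t=n_k}^{n-1}\phi_j(p_t,x_t)\;\le\;2^{-i}\sum_{t=n_k}^{n-1}\phi_j(p_t,x_t)^2+2^i\bigl(2k^2+2\log(i+1)\bigr)
\end{equation}
whenever $1\le j\le k$, $1\le i\le n_{k+1}$, and $n_k<n\le n_{k+1}$.
\end{proposition}

\begin{proof}
Let $\Phi_1,\Phi_2,\ldots$ enumerate the partial computable functions from $\Sigma^*$ to $\mathbb{N}$. For each $m$ and $t$ compute a rational die $q_m^t$ within $2^{-t}$ of $q_m$. At times $t<n_1$, let $M$ output $q_0^t$.

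Call $[n_k,n_{k+1})$ the $k$th \emph{epoch}. In each epoch $M$ starts afresh, making no use of its earlier forecasts. It keeps track of the capital
\[
C_n=\sum_{j=1}^k\sum_{i=1}^{n_{k+1}}\frac{1}{k\,i(i+1)}\prod_{t=n_k}^{n-1}\bigl(1+2^{-i}\phi_j(p_t,x_t)\bigr)
\]
and of accounts $A^1,\ldots,A^k$, each equal to 1 at time $n_k$. At time $t$ it dovetails, in a fixed order, the computations $\Phi_e(\sigma[t])$ for those $e\le k$ with $A^e_t\le2^k$. If program $e$ is the first to halt, with output $m$, then $p_t=q_m^t$. Once $x_t$ is seen, the account of $e$ is multiplied by $C_{t+1}/C_t$ and the other accounts are left alone. If no computation halts, then $M$ is undefined for the rest of the epoch and we regard the accounts as frozen. All of this can be replayed from the input string, so $M$ is partial computable.

The ratio $C_{t+1}/C_t$ has the form $f_t(x_t)$, where $f_t$ is determined by $\sigma[t]$ and is a convex combination of the functions $1+2^{-i}\phi_j(p_t,\cdot)$. So $f_t$ takes values in $[\frac12,\frac32]$ and has mean 1 under $p_t$. An account changes only while it is at most $2^k$, so none ever exceeds $2^{k+1}$. Hence, as long as $M$ has not hung,
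\[
C_n=C_{n_k}\prod_{e=1}^kA^e_n\le2^{k(k+1)}.
\]
Each product in the definition of $C_n$ is therefore at most $k\,i(i+1)2^{k(k+1)}$. Taking logarithms, and using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ and $\log k+k(k+1)\log2\le2k^2$, we obtain \eqref{eqTest}.

It remains to show that $M$ hangs in only finitely many epochs. Let $\lambda\in\mathfrak{P}_Q$. There is an $e$ such that, whenever $\lambda(w)>0$, $\Phi_e(w)$ is the index of a listed die within $2^{-|w|}$ of $\lambda_w$. Fix $k\ge e$. Whether $e$ is followed at time $t$ is determined by $\sigma[t]$. If it is, then $\|p_t-\lambda_t\|\le2^{1-t}$, so the mean of $f_t$ under $\lambda_t$ is at most $1+2^{-t}$. Thus $A^e_n/\prod_{t=n_k}^{n-1}(1+2^{-t})$ is a non-negative supermartingale, and the denominator is less than 3. By Ville's inequality, $A^e$ exceeds $2^k$ during the epoch with probability at most $3\cdot2^{-k}$. So almost surely this happens in only finitely many epochs. In the other epochs with $k\geq e$, program $e$ takes part in every race, and every race ends.
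\end{proof}

Applied to calibration tests, this makes the forecasts into conditional averages of the true dice.\footnote{That calibrated forecasts are a mean-preserving contraction of the true chances is a familiar point; see, e.g., Jain and Perchet \cite{jain}.}

\begin{proposition}\label{propCalib}
For each menu $Q$ there is a partial forecaster such that for each $\lambda\in\mathfrak{P}_Q$ the following holds almost surely. All but finitely many $p_t$ are defined, and every weak limit point of the empirical distributions of the pairs $(p_t,\lambda_t)$, $t<n$, is the law of a pair $(X,Y)$ of $Q$-valued random variables with $\E[Y\,|\,X]=X$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{propTests} with $n_k=2^k$ and the tests $\pm g(p)(\one[x=s]-p(s))$, where $s\in\Sigma$ and $g$ is a monomial in the coordinates of $p$. With $i=\lceil k/2\rceil$, the right side of \eqref{eqTest} is $O(k^22^{k/2})$. Summing over epochs, and omitting the times at which $p_t$ is undefined, we find that almost surely, for all $g$ and $s$,
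\[
\sum_{t<n}g(p_t)\bigl(\one[x_t=s]-p_t(s)\bigr)=o(n).
\]
By fact (ii), the same holds with $\lambda_t(s)$ in place of $p_t(s)$. Subtracting, we see that every limit point satisfies $\E[g(X)(Y(s)-X(s))]=0$. Polynomials are dense in the continuous functions on $\Delta$, so $\E[Y\,|\,X]=X$. Finally, $Q$ is closed, $\lambda_t\in Q$, and $p_t$ is within $2^{-t}$ of $Q$.
\end{proof}

\subsection{Weak Learning}

\begin{proposition}\label{propLunch}
If $Q$ is in convex position, then a single partial forecaster weakly learns every $\lambda\in\mathfrak{P}_Q$, and is almost surely undefined only finitely often.
\end{proposition}

\begin{proof}
Take the forecaster of Proposition \ref{propCalib}. In any limit point, the conditional law of $Y$ given $X$ is a probability measure on $Q$ with barycentre $X\in Q$. By convex position, $Y=X$ almost surely. Since the probability measures on $\Delta\times\Delta$ form a compact set, the averages of $\|p_t-\lambda_t\|$ tend to zero. A non-negative sequence whose averages tend to zero converges to zero along a set of density one.
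\end{proof}

\begin{example}
Let a computable sequence be sent through a channel that flips each bit independently with a known computable chance $\alpha\neq\frac12$. The output is a computable $\{\alpha,1-\alpha\}$-source. So from the noisy bits alone, one machine predicts all but a density-zero set of the bits of every computable sequence. With three letters, there is a free lunch even for some uncountable menus, such as the circle inscribed in the triangle $\Delta$.
\end{example}

For several of his criteria, Belot shows that a learner can always be improved so as to handle any further uniformly computable family of cases. Nothing of the kind holds here: a single Bernoulli measure can be one source too many.

\begin{proposition}\label{propAdd}
Let $a<c$ and $b\notin\{a,c\}$ be computable coins. There is a partial forecaster that weakly learns every member of $\mathfrak{P}_{\{a,c\}}$ together with the Bernoulli measure $\beta$ of bias $b$ if and only if $b$ does not lie between $a$ and $c$.
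\end{proposition}

\begin{proof}
Suppose that $b\notin[a,c]$, and apply Proposition \ref{propCalib} to $\{a,b,c\}$. If the source is $\beta$, then $Y=b$ and so $X=b$. If it is an $\{a,c\}$-source, then $Y\in\{a,c\}$, so $X\in[a,c]$, so $X\in\{a,c\}$, and so $Y=X$. Conclude as before.

Suppose that $a<b<c$ and that $M$ weakly learns $\beta$. Choose a rational $\varepsilon>0$ less than half the distance from $b$ to $\{a,c\}$. Call a string winning if, on more than half of its proper prefixes, $M$ halts with a forecast at distance less than $\varepsilon$ from $b$. This is a computably enumerable property. Since $\beta$ has full support, for each $w$ the $\beta$-probability given $w$ that $\sigma[n]$ is winning tends to 1. Now a toss of $b$ can be simulated by choosing one of $a$ and $c$ at random and tossing it. So for large $n$, some fixed choice of $a$ or $c$ for each time in $[|w|,n)$ leads from $w$ to a winning string with probability greater than $1/2$. We can find such a choice by search. Chaining gives a computable $\{a,c\}$-source on which, almost surely, the forecasts that are off by more than $\varepsilon$ have upper density at least $1/2$.
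\end{proof}

\section{Failure}\label{secFailure}

The last argument exploits a forecaster that is nearly always right about the middle die.\footnote{Passing from a mixture to one of its components is a basic move in the literature on testing experts, where convexity of the class of theories also matters; see \cite{sandroni,shmaya}.} It is harder to exploit one that is right only some of the time. Nature would like to play a mixture where the forecaster announces the middle die, and the middle die everywhere else. But she can only enumerate the places where that announcement is made, and cannot tell when she has found most of them. We get around this by giving her one rational number as advice.\footnote{A near-critical threshold is put to similar use in \cite[proof of Theorem 5]{bfms}.}

\subsection{Traps}

By a \emph{tree at $w$} we mean a finite tree of extensions of $w$, rooted at $w$, in which each node has either all of its one-letter extensions or none. Labelling the internal nodes with dice determines the probability of reaching each node from $w$.

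\begin{proposition}\label{propTrap}
Let $Q$ be a menu that is not in convex position, $M$ a partial forecaster, and $0<r\le1$. There are a string $w_0$ and an algorithm that computes from each string $w$ a tree $\Pi_w$ at $w$, labelled by listed dice, and a rational $\delta_w>0$, with the following property. Say that $\lambda\in\mathcal{P}_Q$ \emph{complies at level $N$} if, for each $w$ of length $N$ and each internal node $u$ of $\Pi_w$ with $\lambda(u)>0$, the distance from $\lambda_u$ to the label of $u$ is less than $\delta_w$. If $\lambda(w_0)>0$ and $\lambda$ complies at infinitely many levels, then $M$ does not $r$-learn $\lambda$.
\end{proposition}

\begin{proof}
Some die in $Q$ is a convex combination of finitely many others. Choose a rational $\varepsilon>0$ such that these are all at distance greater than $4\varepsilon$ from it. The dice involved need not be computable, so we approximate them. For each $t$ we can find by search a listed die $b_t$ and a finitely supported rational probability distribution $\pi_t$ on listed dice, such that the barycentre of $\pi_t$ is at distance less than $2^{-t}$ from $b_t$ and each die in the support of $\pi_t$ is at distance greater than $4\varepsilon$ from $b_t$. Let
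\[
T=\{u\in\Sigma^*: M(u)\text{ is defined and }\|M(u)-b_{|u|}\|<2\varepsilon\},
\]
a computably enumerable set. Fix a rational $\eta$ with $0<\eta<r/4$.

\smallskip\noindent\emph{Rounds.} A \emph{round} $R$ at a string $z$ consists of a horizon $n>|z|/\eta$ and a labelling of the extensions $u$ of $z$ of length less than $n$. Each such $u$ must be either \emph{plain}, meaning that its label is $b_{|u|}$, or a \emph{trap}, meaning that $u\in T$ and its label is in the support of $\pi_{|u|}$. With $P(u)$ the probability of reaching $u$ from $z$, put
\[
G(R)=\frac1n\sum_{u\text{ a trap}}P(u),\qquad H(R)=\frac1n\sum_{u\in T\text{ plain}}P(u).
\]
We claim that for each round $R$ at $z$ there is a round $R'$ at $z$ with
\begin{equation}\label{eqConvert}
G(R')\ge G(R)+H(R)-2^{1-|z|}.
\end{equation}
To see this, turn each plain node $u\in T$ into a trap, drawing its new label from $\pi_{|u|}$, independently for different nodes. By independence, the expected probability of reaching $u$ is the probability $\bar P(u)$ obtained by replacing each random label by its mean. That labelling differs from the original one by less than $2^{-t}$ at each node of length $t$. So at each length, the sum of the numbers $|\bar P(u)-P(u)|$ is at most $\sum_{t\ge|z|}2^{-t}=2^{1-|z|}$. The expected value of $G$ for the new round is $\frac1n\sum_{u\in T}\bar P(u)$, which is therefore at least the right side of \eqref{eqConvert}. Some outcome of the draws does at least as well.

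\smallskip\noindent\emph{Plans.} A \emph{plan} at $w$ consists of a tree at $w$ labelled by arbitrary dice from $Q$ (the \emph{approach}), together with a round at each of its leaves. Its \emph{depth} is the least length of a leaf of the approach. We define $G$ and $H$ for a plan by averaging over its rounds, weighted by the probabilities of reaching them. Put
\[
\theta=\inf_w\,\inf_N\,\sup\{G(\Pi)+H(\Pi):\Pi\text{ is a plan at $w$ of depth at least }N\}\in[0,1].
\]
Choose $w_0$ and $N_0\ge|w_0|$ such that
\begin{equation}\label{eqCeiling}
G(\Pi)+H(\Pi)<\theta+\eta\quad\text{for every plan $\Pi$ at $w_0$ of depth at least $N_0$.}
\end{equation}
Choose also a rational $\theta'$ with $\theta-\eta<\theta'<\theta$.

At every $w$ there are plans of arbitrarily large depth with $G+H>(\theta+\theta')/2$. Applying \eqref{eqConvert} to each round of a sufficiently deep one, we obtain a plan with $G>\theta'$. By continuity we may take its approach to be labelled by listed dice. Such a plan can be recognized by enumerating $T$ and approximating $G$. Let $\Pi_w$ be the first one found, viewed as a single labelled tree. Let $\delta_w$ be a positive rational less than $\varepsilon$ whose product with the height of $\Pi_w$ is less than $\eta$.

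\smallskip\noindent\emph{Verification.} Suppose that $\lambda(w_0)>0$ and that $\lambda$ complies at a level $N\ge N_0$. Let $\acc(n)$ be the fraction of times $t<n$ at which $p_t$ is defined and $\|p_t-\lambda_t\|\le\varepsilon$. Let $\tau_N\geq N$ be the time at which the data stream reaches a leaf of $\Pi_{\sigma[N]}$.

At a trap, or at a plain node outside $T$, the forecast is either undefined or at distance at least $2\varepsilon$ from the label, and so is not within $\varepsilon$ of the true die. The times before the round begins make up less than a fraction $\eta$ of $\tau_N$. And for $|w|=N$ and $\lambda(w)>0$, the distributions that $\lambda(\cdot\,|\,w)$ and the labels induce on the leaves of $\Pi_w$ are at $\ell^1$ distance less than $\eta$, by the choice of $\delta_w$. So
\[
\E[\acc(\tau_N)\,|\,w]\le H(\Pi_w)+2\eta.
\]
Now form a plan $\Pi$ at $w_0$ as follows. Label each extension $u$ of $w_0$ of length less than $N$ by $\lambda_u$ (or by any die in $Q$, if $\lambda(u)=0$), and attach $\Pi_w$ at each extension $w$ of length $N$. Then $G(\Pi)$ and $H(\Pi)$ are the averages of $G(\Pi_w)$ and $H(\Pi_w)$ under $\lambda(\cdot\,|\,w_0)$. Since $G(\Pi)>\theta-\eta$, it follows from \eqref{eqCeiling} that $H(\Pi)<2\eta$. Hence $\E[\acc(\tau_N)\,|\,w_0]\le4\eta$.

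If this holds for infinitely many $N$, then Fatou's lemma gives $\E[\liminf_n\acc(n)\,|\,w_0]\le4\eta<r$. But if $M$ $r$-learned $\lambda$, we would have $\liminf_n\acc(n)\ge r$ almost surely.
\end{proof}

We can now answer our question.

\begin{corollary}\label{corMain}
For any menu $Q$, the following are equivalent.
\begin{enumerate}[(a)]
\item $Q$ is in convex position.
\item Some partial forecaster weakly learns every computable $Q$-source.
\item For some $r>0$, some partial forecaster $r$-learns every computable $Q$-source.
\end{enumerate}
In particular, a menu of coins admits a free lunch if and only if it has at most two members.
\end{corollary}

\begin{proof}
Proposition \ref{propLunch} shows that (a) implies (b), and (b) trivially implies (c). Suppose that (a) fails, and apply Proposition \ref{propTrap} to any $M$ and $r$. Label the strings shorter than $w_0$ with listed dice so that $w_0$ has positive probability. Then repeat the following step. If the strings of length less than $N$ have been labelled, attach $\Pi_w$ at each $w$ of length $N$, and fill in with $q_0$ up to a common greater length. The resulting computable $Q$-source is not $r$-learned by $M$.
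\end{proof}

\begin{remark}
It matters that $r$ does not depend on the source. Partition the times computably into classes of densities $\frac12,\frac14,\ldots$, and follow the $e$th program at the times in the $e$th class. This forecaster is accurate on a set of positive density for every computable source.
\end{remark}

\subsection{How Common is Failure?}

Let $\mathcal{W}$ be the family of sets of sources of the form
\[
\{\lambda:|\lambda(w)-\nu(w)|<\delta\text{ for all }w\in\Sigma^k\},
\]
where $\nu$ is a rational probability distribution on $\Sigma^k$ and $\delta>0$ is rational. Such a set is coded by $(k,\nu,\delta)$. Let $\mathcal{W}_Q$ consist of those members of $\mathcal{W}$ that meet $\mathcal{P}_Q$.

\begin{definition}[Effectively Meagre Sets]
A set $S\subseteq\mathfrak{P}_Q$ is \emph{effectively meagre} in $\mathfrak{P}_Q$ if there is an algorithm that computes from each $n\in\mathbb{N}$ and $W\in\mathcal{W}_Q$ a set $F(n,W)\in\mathcal{W}_Q$ contained in $W$, such that for each $\lambda\in S$ there is an $n$ with $\lambda\notin F(n,W)$ for all $W$.\footnote{For $Q=[0,1]$ this is the notion of \cite[\S4.3]{belot}, which adapts that of Mehlhorn \cite{mehlhorn}.}
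\end{definition}

\begin{proposition}\label{propMeagre}
Let $Q$ be a menu that is not in convex position and in which the dice of full support are dense. For each partial forecaster $M$ and each $r>0$, the computable $Q$-sources that $M$ $r$-learns form an effectively meagre subset of $\mathfrak{P}_Q$.
\end{proposition}

\begin{proof}
The listed dice of full support can be enumerated and are dense in $Q$, so we may suppose that all listed dice have full support. Apply Proposition \ref{propTrap}. Given $n$ and a set $W\in\mathcal{W}_Q$ with code $(k,\nu,\delta)$, let $N=\max\{n,k,|w_0|\}$. Search for a labelling by listed dice of the strings of length less than $N$ that meets the strict inequalities defining $W$. One exists, because $W$ contains a $Q$-source. Attach $\Pi_w$ at each $w$ of length $N$, and fill in with $q_0$ up to a common length $N'$.

This gives a computable distribution on $\Sigma^{N'}$ with strictly positive entries. Near such a distribution, the conditional probabilities depend continuously on the entries, with a computable modulus. So we can compute a set $F(n,W)\in\mathcal{W}$ around it, each member of which lies in $W$, gives $w_0$ positive probability, and (if it is a $Q$-source) complies at level $N$. This set meets $\mathcal{P}_Q$, since the labelling can be continued.

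If a $Q$-source lies in some $F(n,W)$ for every $n$, then it gives $w_0$ positive probability and complies at infinitely many levels. So $M$ does not $r$-learn it.
\end{proof}

Taking $Q=[0,1]$ and using Remark \ref{remBelot}, we obtain:

\begin{corollary}
Every set in $\mathcal{NC}''$, and so every set in $\mathcal{NC}'$, is effectively meagre in $\mathfrak{P}$.
\end{corollary}

\begin{remark}
The opposite is true for sequences. Those that begin by announcing their own programs can be learned by a partial machine, and Fortnow \emph{et al.} \cite{fortnow} show that they do not form an effectively meagre set. Their argument also shows that the hypothesis about full support in Proposition \ref{propMeagre} cannot be dropped. Let $Q=\{0,\frac12,1\}$, and let $S$ consist of the $Q$-sources $\lambda$ such that, for some $e$, $\lambda(1^e0)=1$ and the $e$th program computes $\lambda$. A forecaster that reads off $e$ learns all of $S$. For this menu, fixing finitely many labels is an open condition. So given any $F$ we can build, uniformly in $e$, a computable $Q$-source that has $\lambda(1^e0)=1$ and lies in some $F(n,W)$ for each $n$. By the Recursion Theorem, one of these sources is in $S$. In $\mathfrak{P}$, by contrast, no non-empty open condition can make an announcement certain.
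\end{remark}

\section{Counting Mistakes}\label{secMisses}

Now let $Q$ be a finite menu with at least two members, and let $d$ be the least distance between them. Say that $M$ \emph{misses} at time $t$ unless $p_t$ is defined and $\|p_t-\lambda_t\|<d/2$. Let $\miss(n)$ be the number of misses before time $n$. A function $h$ is \emph{attainable} if there is a partial forecaster such that, for every $\lambda\in\mathfrak{P}_Q$, almost surely $\limsup\miss(n)/h(n)\le1$.

Say that $Q$ has \emph{nested supports} if $\supp a\subseteq\supp b$ for some distinct $a,b\in Q$. A menu that is not in convex position has nested supports. So the next three propositions cover mutually exclusive and jointly exhaustive cases.

Two observations will be used repeatedly. First, fix a computable map $p\mapsto\hat p$ from rational dice to $Q$ such that $\hat p=q$ whenever $q\in Q$ and $\|p-q\|<d/4$. For the forecasters of Proposition \ref{propTests}, almost surely at all late times we have $\|p_t-\hat p_t\|\le2^{-t}$, with a miss if and only if $\hat p_t\ne\lambda_t$. Second, for each $b\in Q$ and each string $w$ there is a computable $Q$-source $\beta^{b,w}$ that gives $w$ positive probability and rolls $b$ at every extension of $w$.

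\begin{proposition}\label{propSlow}
If $Q$ does not have nested supports, then every computable, non-decreasing, unbounded $h:\mathbb{N}\to\mathbb{N}$ is attainable. But no partial forecaster almost surely misses only finitely often on every $\lambda\in\mathfrak{P}_Q$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{propTests} with $n_k$ chosen so that $h(n_k)\ge k^4$, and with every $\phi_j$ equal to
\[
\phi(p,x)=\one[x\notin\supp\hat p]-\sum_{y\notin\supp\hat p}p(y).
\]
Call $t$ a \emph{surprise} if $x_t\notin\supp\hat p_t$. At late times,
\[
\phi(p_t,x_t)-\tfrac12\phi(p_t,x_t)^2\ge\tfrac12\one[t\text{ is a surprise}]-2^{1-t}.
\]
So by \eqref{eqTest} with $i=1$, there are almost surely $O(k^2)$ surprises in the $k$th epoch, and $O(k^3)$ in the first $k$ epochs together. At a late miss, $\supp\lambda_t\not\subseteq\supp\hat p_t$, so the conditional probability of a surprise is at least the least positive chance assigned by a die in $Q$. By fact (iii), $\miss(n_{k+1})=O(k^3)$ almost surely. Hence $\miss(n)/h(n)\to0$.

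Suppose that $M$ almost surely misses only finitely often on each computable $Q$-source, and fix distinct $a,b\in Q$. Considering $\beta^{b,w}$, we see that for each $w$ there is an $n\geq|w|$ with the following property: if $b$ is rolled from $w$ until time $n$, then with probability greater than $1/2$ the forecast $p_n$ is defined and at distance less than $d/2$ from $b$. Find such an $n$ by search, and roll $a$ at time $n$. Chaining these stages gives a computable $Q$-source on which $M$ almost surely misses infinitely often.
\end{proof}

\begin{proposition}\label{propLIL}
If $Q$ is in convex position and has nested supports, then there are constants $0<\kappa<K$ such that $K\sqrt{n\log\log n}$ is attainable and $\kappa\sqrt{n\log\log n}$ is not.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Each $q\in Q$ can be strictly separated from the convex hull of the other members. So there are $\gamma>0$ and functions $\ell_q:\Sigma\to\mathbb{Q}\cap[0,1]$ such that $\sum_x(q'(x)-q(x))\ell_q(x)\ge\gamma$ for all distinct $q,q'\in Q$. Apply Proposition \ref{propTests} with $n_k=2^{2^{k^2}}$, and with every $\phi_j$ equal to
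\[
\phi(p,x)=\ell_{\hat p}(x)-\sum_yp(y)\ell_{\hat p}(y).
\]
Let $k$ be large and $n_k<n\le n_{k+1}$. Choose $i$ so that $2^i$ is within a factor of two of $\sqrt{n/\log\log n}$. Both $k^2$ and $\log(i+1)$ are $O(\log\log n)$, so the right side of \eqref{eqTest} is $O(\Lambda(n))$. In the same way the previous epoch contributes at most $O(\Lambda(n_k))$ to the sum of the $\phi(p_t,x_t)$. All earlier times contribute at most $n_{k-1}\le\sqrt{n_k}$. So almost surely $\limsup\Lambda(n)^{-1}\sum_{t<n}\phi(p_t,x_t)$ is at most an absolute constant, where terms with $p_t$ undefined are taken to be zero. By fact (ii), the same is true when each term is replaced by its conditional mean given $\sigma[t]$. At late times that mean is at least $\gamma\,\one[\text{miss at }t]-2^{-t}$. So $K\Lambda$ is attainable, with $K$ an absolute constant divided by $\gamma$.

\smallskip\noindent\emph{Lower bound.}\footnote{The second-moment argument for a mixture over many scales is standard in the theory of adaptive testing \cite{ingster}.} Take distinct $a,b\in Q$ with $\supp a\subseteq\supp b$, and put
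\[
\chi=\sum_{x\in\supp b}\frac{(a(x)-b(x))^2}{b(x)}>0.
\]
Let $\kappa$ be a positive rational less than $1/(8\sqrt{2\chi})$, and suppose that $M$ attains $\kappa\Lambda$. Call a string $v$ of length at least 3 \emph{trusting} if, on more than $|v|-2\kappa\Lambda(|v|)$ of its proper prefixes, $M$ halts with a forecast at distance less than $d/2$ from $b$. This is a computably enumerable property.

Fix $w$, and let $\beta$ be the law of the data stream when we start from $w$ and always roll $b$. Since $\beta$ is $\beta^{b,w}$ conditioned on $w$, $\beta$-almost surely all long initial segments are trusting. So if $U_J$ is the event that some initial segment of length at least $2^J$ is not trusting, then $\beta(U_J)\to0$.

For large $j$, put $I_j=[2^{j-1},2^j)$ and $\delta_j=\sqrt{(\log j)/(\chi2^{j-1})}$. Let $\beta_j$ be like $\beta$, except that the die $(1-\delta_j)b+\delta_ja$ is rolled at the times in $I_j$. Because $\supp a\subseteq\supp b$, the density $Z_j=d\beta_j/d\beta$ exists. Under $\beta$ the $Z_j$ are independent, have mean 1, and satisfy
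\[
\E_\beta Z_j^2=(1+\chi\delta_j^2)^{2^{j-1}}\le j.
\]
So $\bar Z=\frac1J\sum_{j=J+1}^{2J}Z_j$ has variance at most 2, and $\E_\beta\bar Z^2\le3$. By the Cauchy--Schwarz inequality,
\[
\frac1J\sum_{j=J+1}^{2J}\beta_j(U_J)=\E_\beta[\bar Z\,\one_{U_J}]\le\sqrt{3\beta(U_J)}\longrightarrow0.
\]
Hence there are arbitrarily large $j$ for which $\sigma[2^j]$ is trusting with $\beta_j$-probability greater than $0.9$.

For $B\subseteq I_j$, let $\beta_B$ start from $w$ and roll $a$ at the times in $B$ and $b$ at all others. Then $\beta_j$ is the average of the $\beta_B$, when $B$ includes each element of $I_j$ independently with probability $\delta_j$. For $j$ as above, Markov's inequality shows that with probability at least $0.8$ the set $B$ is such that $\sigma[2^j]$ is trusting with $\beta_B$-probability greater than $1/2$. Also
\[
\E|B|=\sqrt{2^{j-1}(\log j)/\chi}\ge\Lambda(2^j)/\sqrt{2\chi}>8\kappa\Lambda(2^j),
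\]
so by Chebyshev's inequality $|B|>4\kappa\Lambda(2^j)$ with probability tending to 1. Thus some $j$ and $B$ have both properties, and we can find such a pair by search.

This gives a stage at $w$ whose winning strings are the trusting strings of length $2^j$. Along such a string, $M$ forecasts near $b$ at all but fewer than $2\kappa\Lambda(2^j)$ of the times in $B$, and each such forecast is a miss. So $\miss(2^j)>2\kappa\Lambda(2^j)$. Chaining gives a computable $Q$-source on which almost surely $\limsup\miss(n)/\Lambda(n)\ge2\kappa$, a contradiction.
\end{proof}

\begin{proposition}
If $Q$ is not in convex position, then $\gamma n$ is not attainable for any $0<\gamma<1$.
\end{proposition}

\begin{proof}
Suppose that $M$ attains $\gamma n$. Let $M'(w)$ search for a $q\in Q$ with $\|M(w)-q\|<d/2$ and output a rational die within $2^{-|w|}$ of it. Then $M'$ $(1-\gamma)$-learns every computable $Q$-source, contrary to Corollary \ref{corMain}.
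\end{proof}

The only pair of coins without nested supports is $\{0,1\}$. So these three propositions yield the table in Section \ref{secIntroTable}.

\section{Discussion}\label{secDiscuss}

A learner that may hang enjoys one privilege: it can refuse to speak until some program has offered a forecast that is on the menu and has a respectable record. A respectable record shows only that the program is right on average. Whether that is enough depends on whether a die on the menu can be counterfeited by mixing others. If none can, being right on average forces being right nearly always. If one can, then a learner prepared to recognize the genuine die will also accept the counterfeit, and Nature can make her choices in the mixture computably.

So the exception that Podnieks found is not an artefact of determinism. It tolerates any known amount of noise, at a cost that jumps from almost nothing to the order of $\sqrt{n\log\log n}$. What it cannot tolerate, by Proposition \ref{propAdd}, is uncertainty about how much noise there is. In agreement with the moral of \cite{belot}, success still rests on a presupposition about the world. But the presupposition needed concerns the shape of the set of possible chances. It places no limit on the running time of the program that selects among them.

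We have not determined the best constant in Proposition \ref{propLIL}. Nor have we treated classes of sources that are defined by constraints linking the chances at different times. It would be interesting to know what takes the place of convex position for those.

\makeatletter
\def\@currentlabel{1}\label{secIntroTable}
\makeatother

\end{document}
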